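\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{ko}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}

\def\wtd{\widetilde}
\def\what{\widehat}
\def\C{\mathbb{C}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\RelGap}{RelGap}

\begin{document}
\title{A Short Proof of a $\sin\Theta$ Theorem for Positive Definite Matrix Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the relative $\sin\Theta$ theorem of Grubi\v{s}i\'c, Truhar and Veseli\'c for positive definite matrix pairs. Under their spectral dichotomy assumption, the proof covers every unitarily invariant norm when the eigenvalues are numbered monotonically, and the spectral and Frobenius norms for any numbering. One identity for the polar factor accounts for the change of scalar product. It also improves the constant and removes the smallness assumption on the perturbation of the second matrix.
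\end{abstract}
\maketitle

\section{Introduction and motivation}

Our subject is the rotation of a spectral subspace $\cX_1$ of a pair $(H,M)$ of positive definite matrices when the pair is changed to another such pair $(\wtd H,\wtd M)=(H+\delta H,M+\delta M)$. The main theorem of Grubi\v{s}i\'c, Truhar and Veseli\'c \cite[Theorem 3.4]{GTV} is the estimate
\begin{equation}\label{eq:old}
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|\le\frac{\Psi_H}{\RelGap}
+\frac{\sqrt{1-\eta_M}}{\sqrt{1-2\eta_M}}\cdot\frac{\Psi_M}{\RelGap_p},\qquad 1\le p\le\infty,
\end{equation}
which assumes a spectral dichotomy and $\eta_M<1/2$. The angles are taken in the scalar product $x^*My$, the numbers $\Psi_H,\Psi_M,\eta_M$ are relative sizes of the perturbations, and the denominators are relative spectral gaps, see Section \ref{sec:not}. Under the same dichotomy, and with no condition on $\eta_M$, we prove
\begin{equation}\label{eq:new}
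\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|\le\frac{\Psi_H}{\RelGap}+\frac{\Psi_M}{\RelGap_\infty}
\end{equation}
in every unitarily invariant norm, the eigenvalues being numbered in increasing or in decreasing order. Since $\RelGap_p\le\RelGap_\infty$, this implies (\ref{eq:old}) for all $p$.

The proof in \cite{GTV} imports two estimates for structured Sylvester equations from Li \cite{Li}. It then has to deal with the fact that the perturbed eigenvectors are not $M$-orthonormal. They are multiplied by the inverse of a block Cholesky factor, and a further chain of estimates bounds that inverse. This is where $\eta_M$ enters.

We avoid estimating a normalizing factor at all. In suitable coordinates the perturbed eigenvectors form a matrix $F$, their images under $\wtd M$ form a matrix $G$, and $F^*G=I$. The orthonormal polar factor $Q$ of $F$ then lies between $F$ and $G$, in the sense that
\[
(Q-F)^*(G-Q)\ge0,
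\]
just as $1$ lies between $t$ and $1/t$. So $Q$ is within $\|G-F\|\le\Psi_M$ of both matrices. The rest of the proof is the triangle inequality, and no perturbation theorem is quoted.

A comment on the numbering of the eigenvalues is needed, since \cite{GTV} does not fix one. The first step of its proof, \cite[Theorem 3.1]{GTV}, is false for an arbitrary numbering (Example \ref{ex:2}). The Sylvester estimate behind that step is valid in the Frobenius norm, and in all unitarily invariant norms if the two spectra which define $\RelGap$ lie on opposite sides of a point. Under the dichotomy assumption we prove (\ref{eq:new}) for an arbitrary numbering in both of these cases, and also in the spectral norm. We make no claim in the one situation left after Theorem \ref{tm:any}, which the argument of \cite{GTV} does not reach either.

Several ingredients come from earlier work. The intermediate pair $(\wtd H,M)$, which occurs in the definition of the gaps, is taken from \cite{GTV}, where it is traced to Barlow and Demmel \cite{BD}. The use of the triangle inequality on separated spectra is due to Davis and Kahan \cite{DK}. Its relative form (\ref{eq:sep}) below is known, see \cite{Li} and the proof of \cite[Theorem 2.8]{GV}. The freedom to choose between two off-diagonal blocks is used in \cite[Theorem 3.2]{GV} and \cite[Theorem 3]{LW}. The nearness property of the polar factor goes back to Fan and Hoffman \cite{FH}, and Li and Stewart \cite{LS} used the nearest unitary matrix in multiplicative perturbation theory. Our contribution is Lemma \ref{lem:polar} as the tool for the change of scalar product. Later work treats indefinite $H$ \cite{GTM}, regular Hermitian pairs \cite{BLMT} and $\tan\Theta$ bounds \cite{MTK}. We know of no earlier simplification of the proof of (\ref{eq:old}).

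\section{Notation and the general setting}\label{sec:not}

\subsection{Diagonalization and block notation}
Let $H,M,\wtd H,\wtd M\in\C^{n\times n}$ be Hermitian positive definite, and let $X,\what X,\wtd X$ satisfy
\begin{align*}
X^*HX&=\Lambda,&\what X^*\wtd H\what X&=\what\Lambda,&\wtd X^*\wtd H\wtd X&=\wtd\Lambda,\\
X^*MX&=I,&\what X^*M\what X&=I,&\wtd X^*\wtd M\wtd X&=I,
\end{align*}
with $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, and likewise for $\what\Lambda$ and $\wtd\Lambda$. Fix $1\le k<n$. Write $X=\begin{bmatrix}X_1&X_2\end{bmatrix}$, where $X_1$ has $k$ columns, $\Lambda=\diag(\Lambda_1,\Lambda_2)$ and $\cX_1=\Ran(X_1)$. The other two pairs are partitioned in the same way.

The eigenvalues are \emph{ordered} if the sequences $(\lambda_i)$, $(\what\lambda_i)$, $(\wtd\lambda_i)$ are all nondecreasing or all nonincreasing. Two positive diagonal matrices are \emph{separated} by the numbers $0<a<b$ if one of them is $\le aI$ and the other is $\ge bI$. The dichotomy assumption \cite[(36), (37)]{GTV} says that $\what\Lambda_2$ and $\wtd\Lambda_1$ are separated.

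\subsection{Measuring perturbations and gaps}
Let $\|\cdot\|_2$ be the spectral norm and $\|\cdot\|$ a unitarily invariant norm, extended to smaller matrices by padding with zeros. It depends only on the nonzero singular values and satisfies
\begin{equation}\label{eq:ideal}
\|ABC\|\le\|A\|_2\,\|B\|\,\|C\|_2,
\end{equation}
see \cite[Chapter IV]{Bh}. In particular, passing to a submatrix does not increase the norm. Put
\[
\Psi_H=\|H^{-1/2}\delta H\wtd H^{-1/2}\|,\qquad\eta_H=\|H^{-1/2}\delta HH^{-1/2}\|_2,
\]
and define $\Psi_M,\eta_M$ in the same way. The relative gaps, assumed positive throughout, are
\[
\RelGap=\min_{j\le k<i}\frac{|\lambda_i-\what\lambda_j|}{(\lambda_i\what\lambda_j)^{1/2}},\qquad
\RelGap_p=\min_{j\le k<i}\frac{|\what\lambda_i-\wtd\lambda_j|}{(\what\lambda_i^p+\wtd\lambda_j^p)^{1/p}}.
\]
For $p=\infty$ the last denominator is $\max(\what\lambda_i,\wtd\lambda_j)$.

\subsection{Angles in the $M$-scalar product}
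If the columns of $Y$ are an $M$-orthonormal basis of $\wtd\cX_1$, then the nonzero sines of the canonical angles between $\cX_1$ and $\wtd\cX_1$ are the nonzero singular values of $X_2^*MY$. Thus\footnote{In \cite[(21)]{GTV} this quantity is also equated with the norm of the difference of two projections. The two agree in the spectral norm but not in general, because the difference has each nonzero sine as a singular value twice.} $\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|=\|X_2^*MY\|$. Set
\[
U=X^*M\what X,\qquad F=\what X^*M\wtd X_1,\qquad G=\what X^*\wtd M\wtd X_1.
\]
Then $U$ is unitary and $\wtd X_1=\what XF$. Let $F=QC$ be the polar decomposition, with $Q^*Q=I_k$ and $C$ positive definite. We write $U_{rs}=X_r^*M\what X_s$, and we use the subscripts $1,2$ for the blocks of rows of $F,G,Q$ which correspond to $\what X_1,\what X_2$. The choice $Y=\what XQ$ gives
\begin{equation}\label{eq:split}
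\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|=\|U_{21}Q_1+U_{22}Q_2\|\le\|U_{21}\|+\|Q_2\|.
\end{equation}
Finally, any unitary matrix $U$ with square diagonal blocks satisfies
\begin{equation}\label{eq:swap}
\|U_{21}\|=\|U_{12}\|,
\end{equation}
because $U_{21}^*U_{21}=I-U_{11}^*U_{11}$ and $U_{12}U_{12}^*=I-U_{11}U_{11}^*$ have the same eigenvalues.

\section{The main result}

Inequality (\ref{eq:split}) leaves two tasks:
\begin{enumerate}
\item to bound $U_{21}$, the rotation caused by $\delta H$;
\item to bound $Q_2$, the rotation caused by $\delta M$.
\end{enumerate}

\subsection{The first step}

\begin{tm}\label{tm:H}
If the eigenvalues are ordered, or if $\Lambda_2$ and $\what\Lambda_1$ are separated, then $\|U_{21}\|\le\Psi_H/\RelGap$.
\end{tm}

\begin{proof}
From $X^*H=\Lambda X^*M$ and $\wtd H\what X=M\what X\what\Lambda$ we get
\begin{equation}\label{eq:D}
D:=\Lambda^{-1/2}X^*\delta H\what X\what\Lambda^{-1/2}
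=\Lambda^{-1/2}U\what\Lambda^{1/2}-\Lambda^{1/2}U\what\Lambda^{-1/2}.
\end{equation}
Here $\|D\|=\Psi_H$, since $H^{1/2}X\Lambda^{-1/2}$ and $\wtd H^{1/2}\what X\what\Lambda^{-1/2}$ are unitary. Suppose that $a<b$ separate $\Lambda_r$ and $\what\Lambda_s$, and consider the $(r,s)$ blocks of the two terms on the right of (\ref{eq:D}). By (\ref{eq:ideal}), one has norm at least $\sqrt{b/a}\,\|U_{rs}\|$ and the other at most $\sqrt{a/b}\,\|U_{rs}\|$. Hence
\begin{equation}\label{eq:sep}
\frac{b-a}{\sqrt{ab}}\,\|U_{rs}\|\le\Psi_H.
\end{equation}
If $\Lambda_2$ and $\what\Lambda_1$ are separated, take for $a,b$ their two closest eigenvalues. Otherwise the eigenvalues are ordered and the numbers $\lambda_{k+1},\what\lambda_k$ separate $\Lambda_1$ and $\what\Lambda_2$. Indeed, in nondecreasing order we must have $\lambda_k\le\lambda_{k+1}<\what\lambda_k\le\what\lambda_{k+1}$, and in nonincreasing order the reverse. Then (\ref{eq:sep}) applies to $U_{12}$, and we use (\ref{eq:swap}). In both cases $(b-a)/\sqrt{ab}\ge\RelGap$.
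\end{proof}

\subsection{The second step---the polar factor}

\begin{lem}\label{lem:polar}
Let $F,G\in\C^{n\times k}$ satisfy $F^*G=I$, and let $F=QC$ be the polar decomposition. Then $\|Q-F\|\le\|G-F\|$ and $\|G-Q\|\le\|G-F\|$.
\end{lem}

\begin{proof}
Since $Q-F=Q(I-C)$ and $Q^*G=C^{-1}$, we have
\[
(Q-F)^*(G-Q)=(I-C)(C^{-1}-I)=C^{-1}(I-C)^2\ge0.
\]
Therefore $\|(G-F)x\|_2^2\ge\|(Q-F)x\|_2^2+\|(G-Q)x\|_2^2$ for every vector $x$. So each of $Q-F$ and $G-Q$ is a contraction times $G-F$, and (\ref{eq:ideal}) applies.
\end{proof}

\begin{tm}\label{tm:M}
If $\what\Lambda_2$ and $\wtd\Lambda_1$ are separated, then $\|Q_2\|\le\Psi_M/\RelGap_\infty$.
\end{tm}

\begin{proof}
The definitions of $F$ and $G$ give
\[
F^*G=\wtd X_1^*\wtd M\wtd X_1=I,\qquad
\what\Lambda F=\what X^*\wtd H\wtd X_1=G\wtd\Lambda_1,\qquad
\|G-F\|=\|\what X^*\delta M\wtd X_1\|\le\Psi_M,
\]
the last because $M^{1/2}\what X$ and $\wtd M^{1/2}\wtd X_1$ have orthonormal columns. Put $\mu=\min(\|F_2\|,\|G_2\|)$. By Lemma \ref{lem:polar}, any two of $F,G,Q$ are within $\Psi_M$ of each other. Hence $\|F_2\|$, $\|G_2\|$ and $\|Q_2\|$ are all at most $\mu+\Psi_M$.

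Let $a<b$ be the two closest eigenvalues of $\what\Lambda_2$ and $\wtd\Lambda_1$, one from each, so that $\RelGap_\infty=(b-a)/b$. One side of the equality $\what\Lambda_2F_2=G_2\wtd\Lambda_1$ has norm at least $b\mu$, and the other has norm at most $a(\mu+\Psi_M)$. Thus $\mu\le a\Psi_M/(b-a)$, and
\[
\|Q_2\|\le\mu+\Psi_M\le\frac{b}{b-a}\,\Psi_M.\qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{tm}\label{tm:main}
Let $\what\Lambda_2$ and $\wtd\Lambda_1$ be separated. Suppose that the eigenvalues are ordered, or that $\Lambda_2$ and $\what\Lambda_1$ are separated. Then (\ref{eq:new}) holds in every unitarily invariant norm. If also $\eta_M<1/2$, then (\ref{eq:old}) holds for all $1\le p\le\infty$.
\end{tm}

\begin{proof}
Theorems \ref{tm:H} and \ref{tm:M} bound the two terms of (\ref{eq:split}), which gives (\ref{eq:new}). This implies (\ref{eq:old}), since $\RelGap_p\le\RelGap_\infty$ and $1-2\eta_M\le1-\eta_M$.
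\end{proof}

The corresponding form of \cite[Corollary 3.5]{GTV} is as follows.

\begin{ko}
Under the assumptions made for (\ref{eq:new}) in Theorem \ref{tm:main}, and for $\eta_H,\eta_M<1$,
\[
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|\le
\frac{\|H^{-1/2}\delta HH^{-1/2}\|}{\RelGap\,\sqrt{1-\eta_H}}+
\frac{\|M^{-1/2}\delta MM^{-1/2}\|}{\RelGap_\infty\sqrt{1-\eta_M}}.
\]
\end{ko}

\begin{proof}
The inequality $\wtd H\ge(1-\eta_H)H$ gives $\|H^{1/2}\wtd H^{-1/2}\|_2\le(1-\eta_H)^{-1/2}$, and likewise for $M$. Now apply (\ref{eq:ideal}) to $\Psi_H$ and $\Psi_M$.
\end{proof}

The two supplements below show how the assumptions of Theorem \ref{tm:main} can be relaxed.

\subsubsection{Weakening the assumption on the numbering}

\begin{tm}\label{tm:any}
Let $\what\Lambda_2$ and $\wtd\Lambda_1$ be separated, the numbering being otherwise arbitrary. Then (\ref{eq:new}) holds in the spectral and Frobenius norms. It holds in every unitarily invariant norm if
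\begin{equation}\label{eq:small}
\|H^{-1/2}\delta H\wtd H^{-1/2}\|_2<\RelGap.
\end{equation}
\end{tm}

\begin{proof}
Put $\chi(s,t)=|s-t|/\sqrt{st}$. By (\ref{eq:D}), the entries of $D$ and $U$ satisfy $|d_{ij}|=\chi(\lambda_i,\what\lambda_j)|u_{ij}|$. Hence $\|U_{21}\|_F\le\|D\|_F/\RelGap$, which replaces Theorem \ref{tm:H} in the Frobenius norm. In the spectral norm (\ref{eq:new}) is trivial when (\ref{eq:small}) fails, as no sine exceeds $1$. It remains to prove the last assertion.

Suppose that $\what\Lambda_2$ lies above $\wtd\Lambda_1$; in the other case reverse all comparisons of eigenvalues. Move into $\what X_2$ every column of $\what X_1$ whose eigenvalue is at least the smallest eigenvalue of $\what\Lambda_2$. This preserves the separation and decreases neither gap. Inequality (\ref{eq:split}), Theorem \ref{tm:M} and the separated case of Theorem \ref{tm:H} do not use the number of columns of $\what X_1$. If no column is left, the term $U_{21}$ is absent. Otherwise it suffices to show that $\Lambda_2$ lies strictly above the largest eigenvalue $\nu$ of the new $\what\Lambda_1$.

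Suppose that $\lambda_i\le\nu$ for some $i>k$. Then $\chi(\lambda_i,\what\lambda_j)\ge\RelGap$ for every $j$. This holds by definition if $\what\lambda_j$ belongs to $\what\Lambda_1$, and because $\lambda_i\le\nu<\what\lambda_j$ if it does not. The $i$-th row of $U$ is a unit vector, so $\|D\|_2\ge\RelGap$, contrary to (\ref{eq:small}).
\end{proof}

Thus the only situation in which we do not decide (\ref{eq:old}) is the one where, simultaneously, the eigenvalues are not ordered, $\Lambda_2$ and $\what\Lambda_1$ interlace, (\ref{eq:small}) fails, and the norm is neither the spectral nor the Frobenius norm.

\subsubsection{Removing the spectral dichotomy}

\begin{tm}
If the eigenvalues are ordered and both gaps are positive, then (\ref{eq:new}) holds in every unitarily invariant norm.
\end{tm}

\begin{proof}
We need only bound $Q_2$ when $\what\Lambda_2$ and $\wtd\Lambda_1$ are not separated. As in Theorem \ref{tm:H}, the numbers $\what\lambda_{k+1},\wtd\lambda_k$ then separate $\what\Lambda_1$ and $\wtd\Lambda_2$. Call them $a<b$, and note that $(b-a)/b\ge\RelGap_\infty$. Let $F'=\what X^*M\wtd X_2$ and $G'=\what X^*\wtd M\wtd X_2$, and let $Q'$ be the orthonormal polar factor of $G'$. We have $(G')^*F'=I$, $\what\Lambda_1F_1'=G_1'\wtd\Lambda_2$ and $\|G'-F'\|\le\Psi_M$. So the proof of Theorem \ref{tm:M} gives $\|Q_1'\|\le b\Psi_M/(b-a)$. Since $F^*G'=\wtd X_1^*\wtd M\wtd X_2=0$, the matrix $\begin{bmatrix}Q&Q'\end{bmatrix}$ is unitary, and $\|Q_2\|=\|Q_1'\|$ by (\ref{eq:swap}).
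\end{proof}

\section{Examples}

Both examples use the spectral norm and a parameter $\varepsilon\to0^+$.

\begin{ex}[Asymptotic sharpness]
Let $k=1$, $H=\diag(4,1)$, $M=I$ and
\[
\delta H=-\delta M=\begin{bmatrix}0&\varepsilon\\\varepsilon&0\end{bmatrix},
\]
with the eigenvalues in decreasing order. The subspace $\wtd\cX_1$ is spanned by $(1,t)^*$, where $\varepsilon+t=\wtd\lambda_1(t-\varepsilon)$ and $\wtd\lambda_1\to4$. So the left side of (\ref{eq:new}) is asymptotic to $5\varepsilon/3$. On the right, $\Psi_H\sim\varepsilon/2$, $\RelGap\to3/2$, $\Psi_M\sim\varepsilon$ and $\RelGap_\infty\to3/4$, which gives $\varepsilon/3+4\varepsilon/3$. Hence neither term of (\ref{eq:new}) can be multiplied by a constant smaller than $1$.
\end{ex}

\begin{ex}[The first step needs an assumption]\label{ex:2}
It is classical that interlacing spectra can spoil the constant $1$ in a $\sin\Theta$ theorem, see \cite{DK} and \cite[Chapter VII]{Bh}. For a relative version, let $k=2$, $M=X=I$, $H=\diag(1,16,4,64)$ and $\wtd H=UHU^*$, where
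\[
U=\exp\left(\varepsilon\begin{bmatrix}0&-K^*\\K&0\end{bmatrix}\right),\qquad
K=\begin{bmatrix}1&1\\4/21&1\end{bmatrix}.
\]
Take $\what X=U$, so that $\what\Lambda=\Lambda$ and $\RelGap=3/2$. Formula (\ref{eq:D}) gives
\[
D=-\frac{3\varepsilon}{2}\begin{bmatrix}0&L^*\\L&0\end{bmatrix}+O(\varepsilon^2),\qquad
L=\begin{bmatrix}1&-1\\1&1\end{bmatrix},
\]
and hence $\Psi_H/\RelGap\sim\sqrt2\,\varepsilon$. But $\|U_{21}\|_2\sim\|K\|_2\,\varepsilon$, and the unit vector $v=(1,1)^*/\sqrt2$ shows that $\|K\|_2\ge v^*Kv=67/42>\sqrt2$. So the bound $\|U_{21}\|\le\Psi_H/\RelGap$ of \cite[Theorem 3.1]{GTV} can fail if nothing is assumed about the numbering. This does not contradict (\ref{eq:old}), since with $\delta M=0$ and $\wtd X=\what X$ the dichotomy assumption is violated.
\end{ex}

\begin{thebibliography}{99}

\bibitem{BD} J.~Barlow and J.~Demmel. Computing accurate eigensystems of scaled diagonally dominant matrices. \emph{SIAM J. Numer. Anal.}, 27:762--791, 1990.

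\bibitem{BLMT} P.~Benner, X.~Liang, S.~Miodragovi\'c, and N.~Truhar. Relative perturbation theory for quadratic eigenvalue problems. arXiv:1602.03420.

\bibitem{Bh} R.~Bhatia. \emph{Matrix Analysis}. Springer, New York, 1997.

\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{FH} K.~Fan and A.~J. Hoffman. Some metric inequalities in the space of matrices. \emph{Proc. Amer. Math. Soc.}, 6:111--116, 1955.

\bibitem{GTM} L.~Grubi\v{s}i\'c, N.~Truhar, and S.~Miodragovi\'c. The rotation of eigenspaces of perturbed matrix pairs II. \emph{Linear Multilinear Algebra}, 62, 2014.

\bibitem{GTV} L.~Grubi\v{s}i\'c, N.~Truhar, and K.~Veseli\'c. The rotation of eigenspaces of perturbed matrix pairs. arXiv:1011.4424, 2010.

\bibitem{GV} L.~Grubi\v{s}i\'c and K.~Veseli\'c. On weakly formulated Sylvester equations and applications. arXiv:math/0507532.

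\bibitem{Li} R.-C. Li. Relative perturbation theory: II. Eigenspace and singular subspace variations. \emph{SIAM J. Matrix Anal. Appl.}, 20:471--492, 1999.

\bibitem{LS} R.-C. Li and G.~W. Stewart. A new relative perturbation theorem for singular subspaces. \emph{Linear Algebra Appl.}, 313:41--51, 2000.

\bibitem{LW} J.~F. Lutzeyer and A.~T. Walden. Extending the Davis--Kahan theorem for comparing eigenvectors of two symmetric matrices I: Theory. arXiv:1908.03462.

\bibitem{MTK} S.~Miodragovi\'c, N.~Truhar, and I.~Kuzmanovi\'c Ivi\v{c}i\'c. Relative perturbation $\tan\Theta$-theorems for definite matrix pairs. \emph{Electron. Trans. Numer. Anal.}, 60:364--380, 2024.

\end{thebibliography}
\end{document}
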